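# Multiclass Boosting: Nearly Optimal Sample Complexity from Two Kinds of Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a doubly logarithmic factor, how many examples multiclass boosting needs under the "better-than-random guess" (BRG) condition of Brukhim, Daniely, Mansour and Moran. For a weak learner with edge $\gamma$ and sample size $m_0$, their booster uses $\tilde O(m_0/(\gamma^3\epsilon))$ examples. We show that
$$O\!\left(\frac{(m_0/\gamma)\log\log(4/\gamma)+\log(1/\delta)}{\epsilon}\right)$$
examples suffice for every label space, at the price of more oracle calls. The weak learner only has to succeed with no hint and with hints of size two.

We also prove that the doubly logarithmic factor cannot be replaced by a constant, even under the full BRG condition. With two labels it can, so multiclass boosting is strictly harder than binary boosting.

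## 1 Introduction

A boosting algorithm builds an accurate classifier from a learner that is only a little better than chance. If that learner needs $m_0$ examples to gain an edge $\gamma$, a basic question is how many examples are needed to reach error $\epsilon$.

With more than two labels, beating a uniform guess is not enough for boosting. Brukhim, Daniely, Mansour and Moran [7] addressed this by giving the learner a *hint*: a list of candidate labels for each point. Their BRG condition asks the learner to beat a uniform guess from the list. Their main theorem boosts such a learner with $\tilde O(m_0/(\gamma^3\epsilon))$ examples, however many labels there are. We show that the correct exponent of $1/\gamma$ is one.

**The weak learner as a test.** A compression analysis charges $m_0$ examples for every weak hypothesis in the final predictor. We avoid this charge by using the weak learner to test candidate labelings: a labeling passes if the learner succeeds on all its small subsets. The true labeling passes, and we prove that the passing labelings have dimension nearly linear in $m_0/\gamma$.

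**The cost of many labels.** One might expect hints of all sizes to bring the dimension down to $O(m_0/\gamma)$, as in the binary case. We disprove this. Our construction combines local constraints on the labels, which give an edge on short hints, with a weak global constraint, which gives an edge on all long hints.

### 1.1 Main result

The paper makes two contributions.

1. **Upper bound.** We reduce the dependence on the edge from $\gamma^{-3}$ to $\gamma^{-1}\log\log(4/\gamma)$, remove the logarithmic factors in $m_0$ and $1/\epsilon$, and weaken the assumption.
2. **Lower bound.** We show that no booster achieves $O(m_0/(\gamma\epsilon))$ uniformly over label spaces.

To avoid measurability questions, the domain $\mathcal X$ and the label space $\mathcal Y$ are countable. We take $|\mathcal Y|\ge2$ and $0<\gamma\le1/2$. A *$k$-hint* $\mu$ assigns a list of at most $k$ labels to every $x\in\mathcal X$. As in [7], the trivial hint $\star\equiv\mathcal Y$ is allowed. It has $k=|\mathcal Y|$, with $1/k=0$ if $\mathcal Y$ is infinite. A learning rule $\mathcal W$ maps any $m_0$ labeled examples and any hint to a hypothesis $h:\mathcal X\to\mathcal Y$.

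**Definition 1 (Empirical BRG condition [7]).** $\mathcal W$ satisfies the empirical $\gamma$-BRG condition for a sample $S$ if the following holds for every distribution $p$ on $S$ and every $k$-hint $\mu$ with $k\ge2$. For $A\sim p^{m_0}$, with probability at least $2/3$, the hypothesis $h=\mathcal W(A,\mu)$ satisfies
$$\Pr_p[h(x)=y]\ \ge\ \Big(\frac1k+\gamma\Big)\Pr_p[y\in\mu(x)].\tag{1}$$

The empirical condition in [7] has no failure probability, so Definition 1 asks for less. Our upper bound needs still less. Throughout, let
$$d=m_0/\gamma,\qquad s=\lceil 2d\rceil .$$

**Definition 2 (Two-hint condition).** $\mathcal W$ satisfies the two-hint condition for $S$ if the following holds for every nonempty set $V$ of at most $s$ examples of $S$, with $A$ uniform in $V^{m_0}$.

- (a) With probability at least $2/3$, $\mathcal W(A,\star)$ is correct on at least $\gamma|V|$ examples of $V$.
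- (b) For every 2-hint $\mu$ with $y\in\mu(x)$ for all $(x,y)\in V$, with probability at least $2/3$, $\mathcal W(A,\mu)$ is correct on at least $(\frac12+\gamma)|V|$ examples of $V$.

Both requirements follow from (1).

**Theorem 1 (Boosting, informal).** *There is a booster that, for every distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, takes $S\sim\mathcal D^m$ with*
$$m=O\!\left(\frac{(m_0/\gamma)\log\log(4/\gamma)+\log(1/\delta)}{\epsilon}\right)$$
*and returns a predictor $\bar H$ with the following guarantee. With probability at least $1-\delta$, if $\mathcal W$ satisfies the two-hint condition for $S$, then $\bar H$ has error at most $\epsilon$.*

**Theorem 2 (Lower bound, informal).** *Even under the full BRG condition, the worst-case sample complexity is $\omega(1)\cdot m_0/(\gamma\epsilon)$ as $\gamma\to0$, for $m_0$ sufficiently large.*

The improvement concerns examples and assumptions, not computation. Our booster makes $m^{O(m_0^2/\gamma)}$ oracle calls per prediction, some on samples with guessed labels. This number is independent of $|\mathcal Y|$, but it is far larger than the $\tilde O(\gamma^{-3})$ calls of [7]. The exact growth of the extra factor, between $\omega(1)$ and $O(\log\log(4/\gamma))$, remains open.

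### 1.2 Related work

To our knowledge, Theorem 1 of [7] is the best earlier bound under the BRG condition. Its formal version needs the condition only for the hints that its own algorithm generates, an assumption incomparable with Definition 2. Bressan et al. [5] obtain a quadratic dependence on the inverse edge for boosting to list predictors.

For binary boosting, Larsen and Ritzert [18] found the optimal sample complexity in terms of the VC dimension of the weak hypotheses; see also [9]. That is a different parameter from $m_0$. The closest result to ours is by Blanc, Hayderi, Koch and Tan [4, Claims A.1 and A.2], who show that the sample overhead of binary boosting to constant accuracy is $\Theta(1/\gamma)$. Lemma 1 adapts this observation to hints.

With many labels, that observation controls only the Natarajan dimension, which does not govern learnability [6]. The relevant quantity is the DS dimension [10]. Pabbaraju [19], building on [12], proved that it bounds the density of one-inclusion graphs [14], and we use his theorem. The usual comparison of the two dimensions loses a factor $\log|\mathcal Y|$ (see [12]), so it does not give a bound independent of the labels.

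We also use several other known ideas:

- Expressing a data-dependent assumption as a class of partial labelings follows [2].
- Forming a list from all subsamples follows [6].
- The martingale argument of Section 5 is that of [1].
- Passing to a rarest pattern is a standard device for teaching sets [16]. A related doubly logarithmic bound for simplicial complexes appears in [8].
- The change of measure in Appendix C is a negatively spiked Wishart model, as in [3].

## 2 Warmup: what each kind of hint rules out

Let $\mathcal F$ be a finite class of labelings of a finite set $X$, and write $\mathcal F_V$ for its restriction to $V\subseteq X$. Its *Natarajan dimension* is the largest $|V|$ such that $\mathcal F_V$ contains a product of two-element sets.

A nonempty finite class is a *pseudo-cube* if, for each member $f$ and each point $x$, some member differs from $f$ exactly at $x$. The *DS dimension* of $\mathcal F$ is the largest $|V|$ such that $\mathcal F_V$ contains a pseudo-cube.

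We use two known results.

**Fact A ([15]).** A class on $n$ points with Natarajan dimension at most $N$, using at most $k$ labels at each point, has at most $\sum_{i\le N}\binom ni\binom k2^i$ members.

**Fact B ([19, Theorem 1], with the orientation lemma of [1, 10]).** Let $\mathcal F\subseteq\mathcal Y^X$ be finite, with DS dimension at most $D$. There is a rule that guesses $f(x)$ from $x$ and $f|_{X\setminus\{x\}}$, and that errs at no more than $D$ points $x$ for every $f\in\mathcal F$.

We now define the test. Fix a function $\nu$ assigning a finite list of labels to each point, and fix a default pair of labels.

**Definition 3 (Admissible labeling).** A labeling $f$ of a finite set $X\subseteq\mathcal X$ is *admissible* if $f(x)\in\nu(x)$ on $X$ and its graph satisfies Definition 2 with two relaxations:

- The success probabilities need only exceed $1/2$.
- Part (b) is required only for hints that satisfy $\mu(x)\subseteq\nu(x)$ at the points of $V$ and equal the default pair elsewhere.

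Restrictions of admissible labelings are admissible. In the next two lemmas, $\mathcal F$ is any nonempty class of admissible labelings of $X$.

**Lemma 1 (Pair hints).** *The Natarajan dimension of $\mathcal F$ is at most $d/2$.*

**Lemma 2 (No hint).** *Every $V\subseteq X$ with $|V|\ge s$ contains a point $x$ with $|\mathcal F_V|\le(4/\gamma)\,|\mathcal F_{V\setminus\{x\}}|$.*

Thus pair hints exclude large cubes, while the unhinted learner makes the class grow as though there were only $4/\gamma$ labels. The proofs are in Appendix A.

## 3 Multiclass boosting results

Together, the two lemmas exclude large pseudo-cubes. Set
$$w=\min\{|\mathcal Y|,\,4/\gamma\},\qquad D=d\,\big(8\log_2\log_2w+64\big).$$

**Theorem 3 (Dimension bound).** *Every class of admissible labelings of a finite set has DS dimension at most $D$.*

The proof is in Appendix B. The bound does not depend on the lengths of the lists $\nu(x)$, so the booster can afford very long lists. We describe it first for deterministic $\mathcal W$.

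> **Algorithm 1: Prediction from admissible labelings**
>
> **Given:** lists $\nu$, a multiset $U$ of examples, and a point $x$. **Output:** a label $f_U(x)$.
>
> 1. Discard every $(x',y')\in U$ with $y'\notin\nu(x')$.
> 2. If $x$ occurs in a remaining example, return its label.
> 3. Let $X$ consist of $x$ and the remaining points. Return the guess at $x$ of the rule in Fact B for the class of all admissible labelings of $X$.
>
> One rule is fixed for each set $X$. If a step is ambiguous or undefined, return a default label.

> **Algorithm 2: Two-hint boosting**
>
> **Given:** a sample $S$ of size $m=4n$. **Output:** a predictor $\bar H$.
>
> 1. Split $S$ into halves $S_1$ and $S_2$.
> 2. Set $\nu=\nu_{S_1}$, where $\nu_U(x)=\{\mathcal W(A,\star)(x):A\in U^{m_0}\}\cup\{y:(x,y)\in U\}$.
> 3. Let $U_t$ consist of the first $t$ examples of $S_2$. Return the plurality vote of $f_{U_n},\dots,f_{U_{2n-1}}$.

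Here is the precise form of Theorem 1.

**Theorem 4 (Boosting).** *Let $\mathcal D$ be any distribution on $\mathcal X\times\mathcal Y$, let $\epsilon,\delta\in(0,1)$, and let*
$$n\ge\frac{6D+12\ln(2/\delta)}{\epsilon}.$$
*With probability at least $1-\delta$ over $S\sim\mathcal D^{4n}$, if $\mathcal W$ satisfies the two-hint condition for $S$, then the output of Algorithm 2 satisfies $\Pr_{\mathcal D}[\bar H(x)\ne y]\le\epsilon$. Evaluating $\bar H$ at a point takes $m^{O(m_0s)}$ calls to $\mathcal W$.*

For a bounded number of labels, the sample size is $O((m_0/\gamma+\log(1/\delta))/\epsilon)$.

**Randomized weak learners.** Draw a list of independent seeds for unhinted calls, and use all of them in forming $\nu$. Then draw a second list for hinted calls. Let $\mathcal W$ choose its seed uniformly from the appropriate list.

Given $S$, at most $(m+1)^s$ success probabilities matter in part (a). Given also $\nu$, at most $((m+1)\max_x|\nu(x)|^2)^s$ matter in part (b). By Hoeffding's inequality and a union bound, lists of length polynomial in $m$ keep all of them above $1/2$, except with probability $\delta$. Lemmas 1 and 2 allow internal randomness, so Theorem 4 holds with $2\delta$ in place of $\delta$.

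## 4 Multiclass boosting is harder than binary boosting

Here is the precise form of Theorem 2.

**Theorem 5 (Lower bound).** *For every $C\ge1$ there are $K\in\mathbb N$ and $\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$, all $\delta_0>0$, and all sufficiently large $m_0$. There are a class $\mathcal H\subseteq[K]^{\mathcal X}$ on a finite domain and a randomized rule $\mathcal W$ such that:*

1. *For every $\mathcal H$-realizable distribution $p$ and every $k$-hint with $k\ge2$, the rule satisfies (1) from $m_0$ examples with probability at least $1-\delta_0$.*
2. *The DS dimension of $\mathcal H$ is at least $Cm_0/\gamma$.*

For $\epsilon,\delta$ below an absolute constant, PAC learning a class of DS dimension $D'\ge2$ requires $\Omega((D'+\log(1/\delta))/\epsilon)$ examples [13, Theorem 2.5]. Any booster run with this $\mathcal W$, for $\delta_0\le1/3$, is a PAC learner for $\mathcal H$. It therefore needs
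$$\Omega\!\left(\frac{Cm_0/\gamma+\log(1/\delta)}{\epsilon}\right)$$
examples, however many calls it makes. The implied constant is absolute and $C$ is arbitrary.

The construction starts from a class in which a single example gives a large edge.

**Definition 4 (Gadget).** A class $\mathcal F\subseteq[K]^B$ is a *$\lambda$-gadget* if the following holds for every $2\le k\le K$ and all lists $\mu_1,\dots,\mu_B$ of exactly $k$ distinct labels. There is a randomized rule that maps one example to a labeling $h\in[K]^B$, such that for all $f\in\mathcal F$ and $p\in\mathbb R_{\ge0}^B$,
$$\sum_{i,j}p_ip_j\,g(j,i)\ \ge\ \frac1B\Big(\frac14\|p\|_1^2+\lambda\|q\|_1^2\Big).\tag{2}$$
Here $q_i=p_i\mathbf 1[f(i)\in\mu_i]$, and
$$g(j,i)=\Pr\big[h(i)=f(i)\text{ on input }(j,f(j))\big]-\tfrac1k\mathbf 1[f(i)\in\mu_i]$$
is the gain at $i$ over a uniform guess.

Memorizing the example achieves $\lambda=1/4$ for any class. The next lemma makes $\lambda$ arbitrarily large while keeping the dimension proportional to $B$.

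**Lemma 3 (Gadgets of large dimension).** *For every integer $\lambda\ge1$ there are $K$ and $L$ such that, for every sufficiently large multiple $B$ of $L$, some $\lambda$-gadget $\mathcal F\subseteq[K]^B$ has DS dimension at least $B/4$.*

**Lemma 4 (Gadget ⇒ BRG learner).** *Let $\mathcal F\subseteq[K]^B$ be a $\lambda$-gadget and let $\delta_0>0$. For every sufficiently large $M$, the product class $\mathcal F^M$ on $[M]\times[B]$ has a rule satisfying item 1 of Theorem 5 with $m_0=M$ and edge $\sqrt{\lambda/8}/B$.*

Both lemmas are proved in Appendix C.

*Proof of Theorem 5.* Choose $\lambda$ with $\sqrt{\lambda/8}\ge8C$, and take $K,L$ from Lemma 3. Let $B$ be the largest multiple of $L$ that is at most $\sqrt{\lambda/8}/\gamma$. For small $\gamma$, Lemma 3 applies and $B\ge4C/\gamma$.

Lemma 4 gives item 1 for $\mathcal H=\mathcal F^{m_0}$. A product of pseudo-cubes is a pseudo-cube, so the DS dimension of $\mathcal H$ is at least $m_0B/4\ge Cm_0/\gamma$. ∎

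## 5 Generalization via leave-one-out bounds

Theorem 4 assumes nothing about $\mathcal D$, so we need a conditional form of the argument of [1].

Let $\ell(U,z)\in\{0,1\}$ be a function of a multiset $U$ and an example $z$. Call a multiset *$b$-tame* if each of its sub-multisets $U$ satisfies $\sum_{z\in U}\ell(U-z,z)\le b$. The sum counts multiplicity, and $U-z$ removes one copy of $z$.

**Lemma 5.** *Let $Z_1,\dots,Z_{2n}$ be i.i.d. from $\mathcal D$. Let $U_t$ be the multiset of the first $t$ of them, and let $e_t=\mathbb E_{z\sim\mathcal D}\,\ell(U_t,z)$. Then*
$$\Pr\Big[U_{2n}\text{ is }b\text{-tame and }\sum_{t=n}^{2n-1}e_t>2b+4\ln(1/\delta)\Big]\le\delta .$$

*Proof.* Put $I_t=\ell(U_{t-1},Z_t)$, $I=\sum_{t=n+1}^{2n}I_t$ and $E=\sum_{t=n}^{2n-1}e_t$. Let $T$ be the indicator that $U_{2n}$ is $b$-tame.

Condition on a tame $U_{2n}$ and on $Z_{t+1},\dots,Z_{2n}$, where $t>n$. This fixes $U_t$ and $I_{t+1},\dots,I_{2n}$, and leaves $Z_t$ uniform in $U_t$. So $I_t=1$ with conditional probability at most $b/t\le b/n$. Iterating gives
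$$\mathbb E[T\,2^I]\le(1+b/n)^n\le e^b.$$

In the forward direction, $\mathbb E[2^{-I_t}\mid Z_1,\dots,Z_{t-1}]=1-e_{t-1}/2\le \exp(-e_{t-1}/2)$. Hence $\mathbb E[2^{-I}e^{E/2}]\le1$.

By Cauchy–Schwarz, $\mathbb E[Te^{E/4}]\le e^{b/2}$. Markov's inequality completes the proof. ∎

*Proof of Theorem 4.* We show that the two-hint condition for $S$ makes each half of $S$ tame for a suitable loss. The condition prevents a point from having two labels in $S$, since part (b) would fail on those two examples.

**The lists.** Let $\ell_1(U,(x,y))=\mathbf 1[y\notin\nu_U(x)]$. In a sub-multiset $U$ of $S_1$, the examples $z$ with $\ell_1(U-z,z)=1$ are distinct. Suppose there are more than $d$ of them, and let $V$ consist of $\lfloor d\rfloor+1\le s$ of them.

By part (a), for some $A\in V^{m_0}$ the hypothesis $\mathcal W(A,\star)$ is correct on at least $\gamma|V|>m_0$ examples of $V$. One such example $z$ is outside $A$. Then $\ell_1(U-z,z)=0$, a contradiction. So $S_1$ is $d$-tame for $\ell_1$.

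**The predictions.** Fix $S_1$, and let $\ell_2(U,(x,y))=\mathbf 1[y\in\nu(x)\text{ and }f_U(x)\ne y]$. In a sub-multiset $U$ of $S_2$, the examples with $y\in\nu(x)$ form an admissible labeling of their set $X$ of points.

Examples with $y\notin\nu(x)$ and repeated examples have leave-one-out loss zero. Every other example is predicted by the one rule fixed for $X$. By Theorem 3 and Fact B, that rule errs at most $D$ times. So $S_2$ is $D$-tame for $\ell_2$.

**The error.** Apply Lemma 5 with confidence parameter $\delta/2$ to $S_1$, and to $S_2$ conditionally on $S_1$. The lists $\nu_U$ grow with $U$, and a plurality vote errs only where at least half of its voters err. Therefore, with probability at least $1-\delta$, the two-hint condition implies both
$$\Pr_{\mathcal D}[y\notin\nu(x)]\le\frac{2d+4\ln(2/\delta)}n$$
and
$$\Pr_{\mathcal D}[y\in\nu(x),\ \bar H(x)\neq y]\le\frac{4D+8\ln(2/\delta)}n .$$
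Since $d\le D$, the sum is at most $\epsilon$.

**The calls.** Forming $\nu$ takes at most $m^{m_0}$ calls, and $|\nu(x)|\le m^{m_0}$. Every other call is specified by at most $s$ of at most $m$ points, at most two listed labels at each of them, and $m_0$ examples formed from these. There are $m^{O(m_0s)}$ such calls. ∎

## A Missing proofs of Section 2

*Proof of Lemma 1.* Suppose not. Then there is a set $V$ of size $\lfloor d/2\rfloor+1\le s$ such that $\mathcal F_V$ contains $\prod_{x\in V}\mu(x)$, where each $\mu(x)\subseteq\nu(x)$ has two elements. Extend $\mu$ by the default pair.

Draw $f$ uniformly from this product, and run $\mathcal W$ with hint $\mu$ on $m_0$ uniform points of $V$ labeled by $f$. By admissibility, with probability greater than $1/2$ it is correct on at least $(\frac12+\gamma)|V|$ points.

Now condition on the input and coins of $\mathcal W$, and let $a\le m_0$ be the number of distinct points it saw. The other labels are independent and uniform in their pairs. The number of correct points is therefore stochastically dominated by $a+\mathrm{Bin}(|V|-a,\frac12)$. With probability at least $1/2$, it is at most
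$$\frac{|V|+m_0}2<\Big(\frac12+\gamma\Big)|V|,$$
a contradiction. ∎

*Proof of Lemma 2.* Fix $V'\subseteq V$ of size $s$. Independently and uniformly, draw $f\in\mathcal F_V$, a point $x\in V'$, and a tuple of $m_0$ points of $V'$. Run $\mathcal W$ with hint $\star$ on the tuple labeled by $f$.

By admissibility, the probability that $x$ is outside the tuple and is labeled correctly is at least $\frac12(\gamma-m_0/s)\ge\gamma/4$. So we can fix the coins, the tuple, and a point $x$ outside it such that the prediction at $x$ is correct for at least a $\gamma/4$ fraction of $\mathcal F_V$. The prediction depends only on $f|_{V\setminus\{x\}}$, so these labelings have distinct restrictions to $V\setminus\{x\}$. ∎

## B Proof of Theorem 3

To *pin* a point of a pseudo-cube, choose a label that occurs there, keep the members with that label, and delete the point. The result is a pseudo-cube on the remaining points. Pinning also preserves admissibility.

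**Lemma 6 (Pinning).** *Let $\mathcal F$ be a pseudo-cube and let $k>1$ be real. After pinning at most $\log|\mathcal F|/\log k$ points, one can ensure that every remaining point uses at most $k$ labels.*

*Proof.* While some point uses more than $k$ labels, pin it to its rarest label. Each step divides the size of the class by more than $k$, and the class stays nonempty. ∎

*Proof of Theorem 3.* Let $\mathcal F$ be a pseudo-cube of admissible labelings on $n$ points, and put $r=n/d$. We must show that $n\le D$, so we may assume $r>64$. We will pin all $n$ points and count the steps.

Let $k_j=2^{2^j}$ for $j\ge-1$, and let $J$ be the least index with $k_J\ge w^2$. Then $J\le\log_2\log_2w+2$.

**Removing the dependence on $\mathcal Y$.** Deleting a point shrinks a restriction by a factor of at most $|\mathcal Y|$. Combining this with repeated use of Lemma 2 gives a set $V$ of size $s-1<2d$ with $|\mathcal F|\le w^n|\mathcal F_V|$.

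Pin $V$ to its rarest pattern. At most $w^n\le k_J^{n/2}$ members remain. By Lemma 6, at most $n/2$ further pins leave at most $k_J$ labels at each point.

**Taking square roots.** For $j=J,J-1,\dots,0$, suppose that the current pseudo-cube uses at most $k_j$ labels at each point. By Lemma 1 and Fact A, its size is at most
$$\sum_{i\le d/2}\binom ni\Big(\frac{k_j^2}2\Big)^i\le\Big(\frac{2en}{d}\cdot\frac{k_j^2}2\Big)^{d/2}=(e\,r\,k_j^2)^{d/2}.$$
Lemma 6 reduces the number of labels at each point to at most $k_{j-1}$. The number of pins it uses is at most
$$\frac d2\cdot\frac{\log_2(er)+2^{j+1}}{2^{j-1}}=d\,\big(2+2^{-j}\log_2(er)\big).$$

**Counting.** At the end, each remaining point uses at most $k_{-1}=\sqrt2$ labels. Every point of a pseudo-cube uses at least two labels, so no point remains. Hence
$$n\le2d+\frac n2+2d(J+1)+2d\log_2(er),$$
that is, $r\le4J+8+4\log_2(er)$. For $r>64$ we have $4\log_2(er)\le r/2$. Thus $r\le8J+16\le8\log_2\log_2w+32$, and $n\le D$. ∎

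## C Missing proofs of Section 4

### C.1 Local constraints

We use the following consequence of the construction in [17].

**Fact C ([6, Section 5.4]).** For every $n\ge1$ there is a pseudo-cube on $n$ points with Natarajan dimension one.

Call a class *$\theta$-thick* if, for each member $f$ and each point $x$, at least $\theta$ members agree with $f$ away from $x$.

**Lemma 7.** *For all integers $L,\theta\ge2$, there is a nonempty finite $\theta$-thick class on $L$ points with Natarajan dimension one.*

*Proof.* We claim that a pseudo-cube on $t$ points with Natarajan dimension one uses at least $t+1$ labels at each point $i$. This is clear for $t=1$. For $t\ge2$, pin another point to each of two different labels. By induction, each resulting pseudo-cube uses at least $t$ labels at $i$. They share at most one of these, since the Natarajan dimension is one. This gives at least $2t-1\ge t+1$ labels.

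Now take the pseudo-cube of Fact C on $L+\theta$ points, and restrict it to the first $L$. Pinning $L-1$ of these points in the original class leaves a pseudo-cube on $\theta+1$ points. By the claim, the restriction is $\theta$-thick. ∎

### C.2 Proof of Lemma 3

Choose the constants in this order:

- Set $k_0=24\lambda$, $\kappa=k_0^{-3}$ and $L=2\lambda/\kappa$.
- Take an integer $R$ with $(1+2/\sqrt R)^2\le1+1/k_0$, and set $\theta=2^{R+4}$.
- Take $\mathcal P\subseteq[K]^L$ from Lemma 7, and set $\beta=1/(2k_0K)$.

None of these depends on $B$. Divide $[B]$ into blocks of size $L$ and let $\mathcal Q=\mathcal P^{B/L}$, which is $\theta$-thick. The gadget will be a subclass of $\mathcal Q$.

**Step 1: the global constraint.** Let $N=RB$. We look for vectors $\phi(i,a)\in\mathbb R^N$, for $i\in[B]$ and $a\in[K]$, that are nearly orthonormal:
$$\big|\langle\phi(i,a),\phi(j,b)\rangle-\mathbf 1[(i,a)=(j,b)]\big|\le\beta\qquad\text{for all }i,j,a,b.\tag{3}$$
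Given $\phi$, let $\mathcal F$ consist of those $f\in\mathcal Q$ that satisfy
$$\Big\|\sum_iq_i\,\phi(i,f(i))\Big\|^2\le\Big(1+\frac1{k_0}\Big)\|q\|_2^2-\frac{\|q\|_1^2}{2B}\qquad\text{for all }q\in\mathbb R^B_{\ge0}.\tag{4}$$
We claim that for large $B$ some $\phi$ satisfies (3) and
$$|\mathcal F|\ge2^{-N/2-1}|\mathcal Q|.\tag{5}$$

Draw the vectors independently from $\mathcal N(0,I/N)$. Fix $f\in\mathcal Q$, and let $G$ be the $N\times B$ matrix with columns $\phi(i,f(i))$. Two events have probability tending to one as $B\to\infty$:

- Inequality (3) holds with $\beta/2$. Indeed, each of the $(BK)^2$ inner products fails with probability $e^{-\Omega(\beta^2N)}$.
- The operator norm satisfies $\|G\|\le1+2/\sqrt R$. This follows from the bound $\Pr[\sqrt N\|G\|>\sqrt N+\sqrt B+t]\le e^{-t^2/2}$ of [11], with $t=\sqrt B$.

Let $\mathbf u=B^{-1/2}(1,\dots,1)^\top$ and $\Sigma=I-\frac12\mathbf u\mathbf u^\top$. Define a modified law by replacing $G$ with $G\Sigma^{1/2}$ and leaving the other vectors unchanged. Each column moves by at most $\|G\|/\sqrt B$. So on the two events above, (3) holds for the modified vectors when $B$ is large. Inequality (4) holds too, because
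$$\|G\Sigma^{1/2}q\|^2\le\Big(1+\frac1{k_0}\Big)\Big(\|q\|_2^2-\frac{\|q\|_1^2}{2B}\Big).$$
Thus (3) and (4) hold together with probability at least $1/2$ under the modified law.

The density of $\mathcal N(0,\Sigma/N)$ is everywhere at most $\sqrt2$ times that of $\mathcal N(0,I/N)$. There are $N$ rows, so (3) and (4) hold together with probability at least $2^{-N/2-1}$ under the original law. Averaging over $f\in\mathcal Q$ proves the claim. Fix such a $\phi$.

**Step 2: the dimension stays large.** Let $D'$ be the DS dimension of $\mathcal F$. If $|V|>2D'$, the rule of Fact B for $\mathcal F_V$ is right at more than half the points of every member. So at some point $x$ it is right for at least half the members, and hence $|\mathcal F_V|\le2|\mathcal F_{V\setminus\{x\}}|$.

Repeating this gives a set $V$ with $|V|\le2D'$ and $|\mathcal F|\le2^B|\mathcal F_V|$. By thickness and (5),
$$|\mathcal Q|\ \ge\ \theta^{B-|V|}|\mathcal Q_V|\ \ge\ \theta^{B-2D'}|\mathcal F_V|\ \ge\ \theta^{B-2D'}\,2^{-B-RB/2-1}|\mathcal Q|.$$
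Therefore $(R+4)(B-2D')\le B+RB/2+1\le(R+4)B/2$, which gives $D'\ge B/4$.

**Step 3: the rule.** Fix lists $\mu_1,\dots,\mu_B$ of size $k$. On input $(j,b)$, the rule labels $j$ by $b$. It labels every other point $i$ by a random element of $\mu_i$. This element is uniform unless specified below, and it is always uniform if $b\notin\mu_j$.

Fix $f\in\mathcal F$. We have $g(i,i)\ge1/2$. For $i\ne j$, we have $g(j,i)=0$ unless both $f(i)\in\mu_i$ and $f(j)\in\mu_j$. It is therefore enough to achieve
$$\sum_{i\ne j}q_iq_j\,g(j,i)\ \ge\ \frac\lambda B\|q\|_1^2-\frac14\|q\|_2^2.\tag{6}$$
Indeed, the diagonal contributes at least $\frac12\|p\|_2^2$. Inequality (2) then follows from $\|q\|_2\le\|p\|_2$ and $\|p\|_2^2\ge\|p\|_1^2/B$.

*Short hints: $k<k_0$.* Let $i<j$ lie in the same block. Since $\mathcal P$ has Natarajan dimension one, some pair $(a^*,b^*)\in\mu_i\times\mu_j$ is taken at $(i,j)$ by no member of $\mathcal Q$. For $a\in\mu_i$ and $b\in\mu_j$, put
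$$u(a,b)=1-k^2\,\mathbf 1[(a,b)=(a^*,b^*)],\qquad v(b)=1-k\,\mathbf 1[b=b^*].$$

- On input $(j,b)$, label $i$ by $a$ with probability $\frac1k+\kappa\,(u(a,b)-v(b))$.
- On input $(i,a)$, label $j$ by $b$ with probability $\frac1k+\kappa\,v(b)$.

These are probability distributions, because the corrections sum to zero and are at least $-\kappa k^2\ge-1/k$.

When both true labels lie in their lists, $g(j,i)+g(i,j)=\kappa\,u(f(i),f(j))=\kappa$. By Cauchy–Schwarz over the $B/L$ blocks, the left side of (6) is
$$\frac\kappa2\Big(\sum_{\text{blocks }T}\Big(\sum_{i\in T}q_i\Big)^2-\|q\|_2^2\Big)\ \ge\ \frac{\kappa L}{2B}\|q\|_1^2-\frac\kappa2\|q\|_2^2 .$$
Since $\kappa L=2\lambda$ and $\kappa\le1/2$, this proves (6).

*Long hints: $k\ge k_0$.* Let $\bar\phi_i=\frac1k\sum_{a\in\mu_i}\phi(i,a)$. On input $(j,b)$ with $b\in\mu_j$, label each $i\ne j$ by $a\in\mu_i$ with probability
$$\frac1k-2\lambda\,\big\langle\phi(j,b)+\bar\phi_j,\ \phi(i,a)-\bar\phi_i\big\rangle .$$
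These numbers sum to one. They are nonnegative, because by (3) the correction has absolute value at most $8\lambda\beta\le1/K\le1/k$.

Write $\phi_i=\phi(i,f(i))$. In the sum over ordered pairs the mixed terms cancel, so the left side of (6) equals
$$2\lambda\sum_{i\ne j}q_iq_j\big(\langle\bar\phi_i,\bar\phi_j\rangle-\langle\phi_i,\phi_j\rangle\big).$$
By (3), $\|\bar\phi_i\|^2\le1/k+\beta$. Since $\|\sum_iq_i\bar\phi_i\|^2\ge0$, every choice of lists satisfies
$$\sum_{i\ne j}q_iq_j\langle\bar\phi_i,\bar\phi_j\rangle\ \ge\ -\Big(\frac1k+\beta\Big)\|q\|_2^2 .$$
By (4) and $\|\phi_i\|^2\ge1-\beta$,
$$\sum_{i\ne j}q_iq_j\langle\phi_i,\phi_j\rangle\ \le\ \Big(\frac1{k_0}+\beta\Big)\|q\|_2^2-\frac{\|q\|_1^2}{2B}.$$
Finally, $2\lambda(1/k+1/k_0+2\beta)\le6\lambda/k_0=1/4$. This proves (6). ∎

### C.3 Proof of Lemma 4

Let $\gamma=\sqrt{\lambda/8}/B$. Given a $k$-hint, replace $k$ by $\min\{k,K\}$ and pad each list to exactly $k$ distinct labels. This can only increase the right side of (1).

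The learner draws $M$ examples and first forms a labeling $h_0$. In each copy of $[B]$ that the sample hits, it applies the gadget's rule to the first example from that copy. In the other copies it guesses uniformly from the lists. Different copies use independent seeds. The output $h$ is $h_0$ corrected at all sampled points.

**Expected accuracy.** Fix a realizable distribution $p$. Let $P_c$ be the mass of copy $c$, and let $Q_c$ be the mass of its points whose true label lies in the list. Put $\rho=\sum_cQ_c=\Pr_p[y\in\mu(x)]$.

Copy $c$ is hit with probability $1-(1-P_c)^M\ge MP_c/(1+MP_c)$. Given a hit, its first example follows $p$ conditioned on that copy. By (2),
$$\mathbb E\Pr_p[h_0(x)=y]-\frac\rho k\ \ge\ \frac MB\sum_c\frac{P_c^2/4+\lambda Q_c^2}{1+MP_c}.$$
Since $\sum_c(1+MP_c)=2M$, Cauchy–Schwarz bounds the right side from below by
$$\frac{1/4+\lambda\rho^2}{2B}=\frac1{16B}+\frac{1/8+\lambda\rho^2}{2B}\ \ge\ \frac1{16B}+\gamma\rho .$$

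**Concentration.** Call a copy *heavy* if $P_c>M^{-2/3}$, and *light* otherwise. Define:

- $Z$, the mass that $h_0$ labels correctly in light copies;
- $H$, the total mass of the heavy copies;
- $U$, the mass of the unsampled points in heavy copies.

The accuracy of $h$ is at least $Z+H-U$. By the bound on the expected accuracy,
$$\mathbb EZ+H\ \ge\ \Big(\frac1k+\gamma\Big)\rho+\frac1{16B}.$$

The heavy copies contain at most $BM^{2/3}$ points, and $t(1-t)^M\le1/M$ for $t\in[0,1]$. Hence $\mathbb EU\le BM^{-1/3}$.

The variable $Z$ is a function of $M$ examples and $M$ seeds, all independent. Changing one of them affects at most two copies, and so changes $Z$ by at most $2M^{-2/3}$. The Efron–Stein inequality gives $\operatorname{Var}Z\le4M^{-1/3}$.

By the inequalities of Markov and Chebyshev, both $U$ and $\mathbb EZ-Z$ are at most $1/(32B)$, except with probability $O(B^2M^{-1/3})$. Outside this event, (1) holds. The failure bound is uniform over distributions and hints, and it is below $\delta_0$ for large $M$. ∎
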